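# The Computational Price of Instance-Optimality in Stochastic and Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits whose action set $\mathcal X$ is too large to list and is accessed through a linear optimization oracle. We give a polynomial-time algorithm with stochastic regret $O(c(\mathcal X,\theta)\log^2(T|\mathcal X|))$, where $c(\mathcal X,\theta)$ is the constant in the asymptotic lower bound. For paths, trees, matchings and any model with an intercept, this holds at every horizon with no additional term. Corruption costs only its total amount, and the algorithm can inherit the adversarial guarantee of any black box.

We then show that the second factor of $\log|\mathcal X|$ is the price of efficiency. Up to a factor $\log T$, the best ratio of regret to $c(\mathcal X,\theta)$ is $\log|\mathcal X|$ with unlimited computation, and $\log^2|\mathcal X|/\log m$ with a budget of $\mathrm{poly}(d,T)\le m\le|\mathcal X|$ oracle calls. The gap can be nearly linear in the dimension $d$. Unless NP = RP, a polynomial gap remains on explicit action sets over which linear optimization takes polynomial time.

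## 1 Introduction

We consider linear bandits over a fixed finite set $\mathcal X\subset\mathbb R^d$. In each of $T$ rounds, a learner plays an action and sees a noisy value of a linear loss. When the loss vector is a fixed $\theta$, the best regret is asymptotically of order $c(\mathcal X,\theta)\log T$ (Lattimore & Szepesvári, 2017). Here $c(\mathcal X,\theta)$ is the least cost of an exploration plan that rules out every suboptimal action. It can be arbitrarily smaller than the inverse of the minimum gap, because a bad action may reveal a great deal about the good ones.

Lee et al. (2021) showed that this benchmark is compatible with robustness. Their algorithm has stochastic regret $O(c(\mathcal X,\theta)\log T\log(T|\mathcal X|))$, plus further instance-dependent terms, and adversarial regret $\widetilde O(\sqrt T)$. It solves a program with one variable and one constraint per action.

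A main reason to use a linear model, however, is that $\mathcal X$ is exponentially large and can only be searched by linear optimization. Such access suffices for the minimax rate $\widetilde O(d\sqrt T)$. Does it suffice for instance-optimality?

The question has content only at finite horizons, since any fixed computation can be spread over enough rounds. An answer therefore needs regret bounds without uncontrolled remainder terms. It also needs a way to find informative actions, which is a nonconvex quadratic problem. Our contributions are as follows.

- In Section 4, we give an algorithm that runs in time $m\cdot\mathrm{poly}(d,T)$ for a parameter $m$. With high probability, its regret under corruption $C$ is
$$O\Big(\Big(1+\frac{\log|\mathcal X|}{\log m}\Big)\,c(\mathcal X,\theta)\log T\log(T|\mathcal X|)+C\Big).$$
There is no other term when $\mathcal X$ lies in a hyperplane that misses the origin. Otherwise there is one explicit lower-order term.

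- In Section 5, we combine it with an arbitrary adversarial algorithm. The combination keeps the bound above and has the adversarial regret of that algorithm, up to a constant factor and an additive $\widetilde O(\sqrt{dT\log|\mathcal X|})$.

- In Section 6, we prove that the factor $\log|\mathcal X|/\log m$ is necessary for every algorithm that makes $m$ oracle calls. Outside the oracle model, we prove that a loss of $d^{1/2-\gamma}$ is unavoidable for every $\gamma>0$ unless NP = RP.

At a high level, an exploration plan must be both found and verified, and each task is a quadratic maximization over $\mathcal X$. Random linear queries approximate such a problem within $\log|\mathcal X|/\log m$. We pay this factor only for finding the plan. For verification, the same queries measure a Gaussian width, which already controls the estimation error.

## 2 Related Work

**Efficient Linear Bandits.** Polynomial-time algorithms with adversarial regret $\widetilde O(d\sqrt T)$ are due to Hazan & Karnin (2016) and Ito et al. (2020). Wei (2026) obtains $\sqrt T$ regret by following a perturbed leader. Efficient near-optimal high-probability bounds are known for paths (Maiti et al., 2025) and fixed-size subsets (Bacchiocchi et al., 2026). None of these guarantees scales with $c(\mathcal X,\theta)$.

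**Instance Optimality.** The benchmark goes back to Graves & Lai (1997). The algorithms of Lattimore & Szepesvári (2017) and Kirschner et al. (2021) attain it using a list of the actions. Cuvelier et al. (2021) solve the Graves–Lai program efficiently for several semi-bandit problems.

Closest to our design step are Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). We borrow their gap-normalized Gaussian width and their use of the oracle for ratio objectives. The regret algorithm of the latter paper is shown to be efficient only under semi-bandit feedback, where the design matrix is diagonal. To our knowledge, no efficient algorithm with regret governed by $c(\mathcal X,\theta)$ was known for general action sets under bandit feedback.

**Best-of-Both-Worlds.** Running a stochastic algorithm until a test fails is the approach of Bubeck & Slivkins (2012) and Auer & Chiang (2016). The combined algorithm of Lee et al. (2021) needs a black box that also outputs accurate loss estimates. Under corruption, its bound has $d/\Delta_{\min}$ in place of $c(\mathcal X,\theta)$. We remove both restrictions.

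Dann et al. (2023) give a reduction whose bounds depend on $\Delta_{\min}$. Zhao & Tan (2026) obtain expected regret $O(c(\mathcal X,\theta)\log|\mathcal X|\log T)$ plus an instance-dependent remainder, while keeping a weight for each action. Their dependence on $T$ is better than ours. However, Lee et al. (2021) show that $\log^2T$ is necessary when the adversarial guarantee holds with high probability.

**Computation over Convex Sets.** Random directions and hidden long vectors give the upper and lower bounds for approximating the diameter of a convex body (Brieden et al., 2001). We use both ideas. Our design solver adapts the approximate projection method of Kakade et al. (2009).

## 3 Preliminaries

Let $\mathcal X$ be a finite set spanning $\mathbb R^d$, with $d\ge2$. The learner knows $T\ge2$, a bound $N\ge|\mathcal X|$ and a confidence level $\delta\le0.1$. It has an oracle $\mathrm{LO}(w)\in\arg\max_{x\in\mathcal X}\langle x,w\rangle$.

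In round $t$, the environment chooses $\ell_t$ based on the past. The learner plays $x_t$ and observes $y_t\in[-1,1]$ with conditional mean $\langle x_t,\ell_t\rangle$.

- In the *adversarial* setting, $\mathrm{Reg}(T)=\max_x\sum_t\langle x_t-x,\ell_t\rangle$.
- In the *corrupted* setting, there is a vector $\theta$ with a unique best action $x^*$. We write $\Delta_x=\langle x-x^*,\theta\rangle$ and $\Delta_{\min}=\min_{x\ne x^*}\Delta_x$. The corruption is $C=\sum_t\max_x|\langle x,\ell_t-\theta\rangle|$, and $\mathrm{Reg}(T)=\sum_t\Delta_{x_t}$.
- The *stochastic* setting is the case $C=0$.

We assume $|\langle x,\ell_t\rangle|\le1$ and $|\langle x,\theta\rangle|\le1$ on $\mathcal X$. An *allocation* is a vector $\lambda\in[0,\infty)^{\mathcal X}$, and $H(\lambda)=\sum_x\lambda_xxx^\top$. The instance-optimal constant is
$$c=c(\mathcal X,\theta)=\inf\Big\{\sum_x\lambda_x\Delta_x:\ xx^\top\preceq\tfrac12\Delta_x^2H(\lambda)\ \text{ for all }x\ne x^*\Big\}.\tag{1}$$

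We call $\mathcal X$ *flat* if some $w$ satisfies $\langle x,w\rangle=1$ for all $x\in\mathcal X$. Examples are multi-armed bandits, source–sink paths in a DAG, spanning trees, perfect matchings and any set with an intercept coordinate.

Polynomially many oracle calls find a 2-approximate barycentric spanner (Awerbuch & Kleinberg, 2004). Regret and $c$ are invariant under a change of basis. In the upper bounds we therefore assume $e_1,\dots,e_d\in\mathcal X\subset[-2,2]^d$. Their running times count oracle calls, Gaussian draws and exact linear algebra operations.

**Notations.** We write $\|v\|_W^2=v^\top Wv$. Given a computational parameter $m\ge T/\delta$, set
$$\beta=\log\frac{NT}{\delta},\qquad \kappa=1+\frac{\log N}{\log m}.$$
In formal statements, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

## 4 An Efficient Algorithm for the Corrupted Setting

The algorithm runs in blocks of doubling length. Given a block length $n$, an estimate $\hat\theta$ and a tolerance $\epsilon$, define
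$$\hat x=\mathrm{LO}(-\hat\theta),\qquad g(x)=\epsilon+\langle x-\hat x,\hat\theta\rangle,\qquad z_x=\frac{x-\hat x}{g(x)},\qquad B=n\epsilon.$$
The *cost* of an allocation is $\sum_x\lambda_xg(x)$. Let $\mathrm{OPT}(g)$ be the least cost of an allocation with $z_xz_x^\top\preceq H(\lambda)$ for all $x$.

The subroutine $\mathrm{Design}(n,\hat\theta,\epsilon)$, given in Appendix A, either fails or returns an allocation of cost at most $B/2$ with $H(\lambda)\succ0$. Since $g\ge\epsilon$, such an allocation has total weight at most $n/2$.

> **Algorithm 1.** Set $\hat\theta_0=0$ and $\epsilon_{-1}=64$. For blocks $k=0,1,\dots$ of length $n_k=2^k$:
>
> 1. Call $\mathrm{Design}(n_k,\hat\theta_k,\epsilon)$ for $\epsilon=\epsilon_{k-1}/4,\ \epsilon_{k-1}/2,\dots,32$, stopping at the first success.
> 2. If $\lambda$ is returned, let $\epsilon_k$ be that tolerance. Let $p_k$ equal $\lambda/n_k$, with the remaining mass placed on $\hat x_k$. In each round of the block, play $x_t\sim p_k$ and set $\hat\ell_t=H(p_k)^{-1}x_ty_t$.
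> 3. If all calls fail, set $\epsilon_k=64$. Play $\hat x_k$ throughout the block and set $\hat\ell_t=0$.
> 4. Let $\hat\theta_{k+1}$ be the average of $\hat\ell_t$ over the block.

The algorithm takes the smallest tolerance it can afford, which avoids an additive term in $1/\Delta_{\min}$. Its estimates are plain averages, so the estimated gaps are affine in $x$ and can be passed to the oracle.

**Theorem 1.** *Algorithm 1 runs in time $m\cdot\mathrm{poly}(d,T,\log(1/\delta))$. In the corrupted setting, with probability at least $1-\delta$, it has $\mathrm{Reg}(T)=O(\mathcal R+C)$, where*
$$\mathcal R=\min\Big\{\kappa\beta\big(c\log T+\sqrt M\big),\ \ \sqrt{dT\beta\log(dT)},\ \ \frac{d\beta\log(dT)\log T}{\Delta_{\min}}\Big\}.$$
*Here $M<\infty$ depends only on $(\mathcal X,\theta)$. It is zero if $\mathcal X$ is flat, and at most $12c/\langle x^*,\theta\rangle^2$ in general.*

For a flat set, $m=T/\delta$ gives regret $O(c\log^2(NT/\delta)+C)$ in time $\mathrm{poly}(d,T,1/\delta)$. Taking $m\ge N$ gives $O(c\log T\log(NT/\delta)+C)$.

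The proof uses four lemmas, which are proved in Appendices A and B. The first shows that the asymptotic constant $c$ bounds the cost of exploration at every tolerance.

**Lemma 2.** *We have $c\ge1$. For every $\epsilon>0$, there is an allocation $\lambda$ such that $(x-x^*)(x-x^*)^\top\preceq(\Delta_x+\epsilon)^2H(\lambda)$ for all $x$, and*
$$\sum_x\lambda_x(\Delta_x+\epsilon)\le96c+\min\{4\epsilon M,\ 8/\epsilon\}.$$

Design uses randomized searches. With probability at least $1-\delta/4$, all of them are *good* in the sense of Appendix A.1.

**Lemma 3.** *There is a universal $K'$ with the following property. If $g\le72$ on $\mathcal X$ and the searches are good, then Design succeeds under either condition:*

*(a) $B\ge K'\kappa\beta\max\{1,\mathrm{OPT}(g)\}$;*

*(b) $B\ge K'd\beta\log(dT)/\min_{x\ne\hat x}g(x)$.*

Write $g_k$ and $B_k$ for the values of $g$ and $B$ at $\epsilon_k$. Let $\mu_k$ be the mean action in block $k$. By construction,
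$$n_kg_k(\mu_k)\le\tfrac32B_k.\tag{2}$$

**Lemma 4.** *In any environment, and even if Algorithm 1 is stopped and restarted, there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold. All searches are good, and $g\le72$ for every tolerance considered. For every initial segment $I$ of every block $k$, and every $x\in\operatorname{conv}\mathcal X$,*
$$\Big|\sum_{t\in I}\langle x-\hat x_k,\hat\ell_t-\ell_t\rangle\Big|\le\frac{n_kg_k(x)}{32}.\tag{3}$$

Let $C_k$ be the corruption in block $k$. Set $\Gamma_0=0$ and $\Gamma_{k+1}=\Gamma_k/2+8C_k$, so that $\sum_k\Gamma_k\le16C$.

**Lemma 5.** *In the corrupted setting, on $\mathcal E$, every tolerance $\epsilon\ge\epsilon_{k-1}/4$ in block $k$ satisfies*
$$|g(x)-(\Delta_x+\epsilon)|\le\tfrac12(\Delta_x+\epsilon)+\Gamma_k/n_k\qquad\text{for all }x\in\mathcal X.$$

*Proof of Theorem 1.* Work on $\mathcal E$. Lemma 5 and (2) give
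$$n_k\Delta_{\mu_k}\le2B_k+2\Gamma_k.\tag{4}$$
Suppose every call in block $k$ with $B\ge U_k$ succeeds. Either the first call succeeds, or the call with tolerance $\epsilon_k/2$ fails. Hence $B_k\le B_{k-1}/2+2U_k$, where $B_{-1}=32$. Summing gives $\sum_kB_k\le32+4\sum_kU_k$. We give three valid choices of $U_k$.

First, suppose $B\ge4\Gamma_k$. Lemma 5 then gives
$$\tfrac14(\Delta_x+\epsilon)\le g(x)\le2(\Delta_x+\epsilon).\tag{5}$$
For the allocation $\lambda$ of Lemma 2 and any $u$, the triangle inequality through $x^*$ yields
$$|\langle x-\hat x,u\rangle|\le4\big(g(x)+g(\hat x)\big)\|u\|_{H(\lambda)}\le8g(x)\|u\|_{H(\lambda)}.$$
So $64\lambda$ is feasible for $\mathrm{OPT}(g)$, and
$$\mathrm{OPT}(g)=O\big(c+\min\{BM/n_k,\ n_k/B\}\big).$$
By Lemma 3(a), for some $n_*=O(\kappa\beta M)$ we may take
$$U_k=O\big(\Gamma_k+\kappa\beta c+\sqrt{\kappa\beta n_k}\,\mathbf 1\{n_k<n_*\}\big).$$
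The last term sums to $O(\kappa\beta\sqrt M)$.

Second, $g\ge B/n_k$ always holds. Lemma 3(b) therefore permits $U_k=O(\sqrt{d\beta n_k\log(dT)})$. This choice does not involve $\theta$, so in every environment
$$\sum_kB_k=O\big(\sqrt{dT\beta\log(dT)}\big).\tag{6}$$

Third, (5) implies $g(x)\ge\Delta_{\min}/4$ for $x\ne\hat x$, because $g(x)\ge g(\hat x)$ and one of the two actions is suboptimal. This permits $U_k=O(\Gamma_k+d\beta\log(dT)/\Delta_{\min})$.

Thus $\sum_kB_k=O(\mathcal R+C)$, and (4) bounds the sum of the conditional mean regrets. By Freedman's inequality, with probability $1-\delta/2$, the regret is at most twice that sum plus $O(\log(1/\delta))$. The running time is bounded in Appendix A.2. ∎

## 5 Best of Three Worlds

We need only a regret bound from the adversarial black box $\mathcal A$.

**Assumption 1.** Given any past and any $n\le T$, a fresh copy of $\mathcal A$ run for $n$ rounds has adversarial regret at most $\sqrt{Ln}$ with probability at least $1-\delta/T$.

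**Theorem 6.** *Under Assumption 1, with probability at least $1-2\delta$, Algorithm 2 below has regret $O(\mathcal R+C)$ in the corrupted setting and*
$$O\big(\sqrt{LT}+\sqrt{dT\beta\log(dT)}\big)$$
*in the adversarial setting. In the stochastic setting, the bound $O(\mathcal R)$ needs no assumption on $\mathcal A$.*

*If $\mathcal A$ guarantees $\sqrt{Ln}$ only in expectation against each fixed action, then for $\delta\le1/T$ both bounds hold in that sense, with $\mathbb E[C]$ in place of $C$.*

For example, the algorithm of Ito et al. (2020) has $L=\widetilde O(d^2)$ in the usual noiseless adversarial model. With it, one polynomial-time algorithm has regret $O(\mathcal R)$ in noisy stochastic environments and expected regret $\widetilde O(d\sqrt T)$ in adversarial ones. Noise in the corrupted and adversarial settings is covered whenever $\mathcal A$ tolerates it.

### 5.1 The algorithm

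For round $t$ in block $k$ of a run of Algorithm 1, define
$$\bar B_k=\sum_{j\le k}B_j,\qquad D_k(x)=\sum_{j\le k}n_jg_j(x),\qquad \hat G_t(x)=\sum_{s\le t}\langle x-\mu_{k(s)},\hat\ell_s\rangle.$$
Time is counted from the start of the run, and $k(s)$ is the block containing $s$. We stop the run after round $t$ if
$$\min_{x\in\mathcal X}\big\{\hat G_t(x)-\tfrac1{12}D_k(x)\big\}<-4\bar B_k.\tag{7}$$
The expression in braces is affine in $x$, so the test takes one oracle call. The *budget* of a run is its final value of $\bar B_k$.

> **Algorithm 2.** Set $F=0$ and $j=0$. Repeat until round $T$:
>
> 1. Run a fresh copy of Algorithm 1 until (7) holds, and add its budget to $F$.
> 2. While $F>2^j\sqrt L$, run a fresh copy of $\mathcal A$ for $4^j$ rounds (or all remaining rounds, if fewer) and increase $j$ by one.

Let $G_t$ be defined like $\hat G_t$, with $\ell_s$ in place of $\hat\ell_s$. On $\mathcal E$, applying (3) at $x$ and at $\mu_j$ and using (2) gives
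$$|\hat G_t(x)-G_t(x)|\le\tfrac1{32}\big(D_k(x)+\tfrac32\bar B_k\big)\le\tfrac1{12}D_k(x).\tag{8}$$

### 5.2 Analysis for the Adversarial Setting

As long as (7) is false, (8) gives $-G_t(x)\le4\bar B_k$ for every $x$. The last round of a run adds at most $2\le\bar B_k$. The regret of the mean actions in a run is therefore at most five times its budget.

The counter $j$ always satisfies $2^j\le2\sqrt T$ when a run or call begins. Thus $F\le2\sqrt{LT}$ at the start of the last run, and (6) bounds the budget of that run. The calls to $\mathcal A$ contribute at most $\sum_j2^j\sqrt L\le4\sqrt{LT}$. By Azuma's inequality, replacing mean actions with played actions adds $O(\sqrt{T\log(1/\delta)})$.

### 5.3 Analysis for the Corrupted Setting

Let $C'$ be the corruption within a run. By (4),
$$G_t(x)\ge t\Delta_x-2\bar B_k-34C'.$$
Lemma 5 and $\sum_{j\le k}n_j<2t$ give
$$D_k(x)\le3t\Delta_x+\tfrac32\bar B_k+16C'.$$
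Combining these with (8),
$$\hat G_t(x)-\tfrac1{12}D_k(x)\ge G_t(x)-\tfrac16D_k(x)\ge-3\bar B_k-37C'.$$
A run can therefore stop only if its budget is less than $37C'$. If $C=0$, no run stops and $\mathcal A$ is never called.

In general, $F\le37C$. By (4), the stopped runs have total mean regret $O(C)$. The calls to $\mathcal A$ cost at most $2F+2C$. The final run is covered by the proof of Theorem 1. One application of Freedman's inequality across all runs finishes the bound.

For the version in expectation, replace the regret of each $n$-round call to $\mathcal A$ by its conditional expectation, which is at most $\min\{\sqrt{Ln},2n\}$. The sums above are unchanged on $\mathcal E$, and its complement contributes $O(\delta T)$. This proves Theorem 6. ∎

## 6 Lower Bounds

The factor $\kappa$ is necessary even in purely stochastic environments.

**Theorem 7.** *Let $d$ be large and $d^4\le T\le m\le e^{(d-2)/24}$. For every algorithm making at most $m$ oracle calls, there is a flat stochastic instance with $\log N=O(d)$ and $c=O(d)$ on which, with probability at least $1/2$,*
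$$\mathrm{Reg}(T)=\Omega\Big(\frac{d^3}{\log m}\Big)=\Omega\Big(c\,\frac{\log^2N}{\log m}\Big).$$

Theorem 1 matches this within a factor $\log T$, for every query budget above a fixed polynomial in $T$. At $T=d^4$, unlimited computation gives regret $O(d^2\log d)$ on these instances. Polynomially many queries force regret $\Omega(d^3/\log d)$.

The difficulty persists when the learner has a full description of the action set.

**Theorem 8.** *Fix $\gamma\in(0,1/2)$. There is a family of flat action sets, each with a description of size $\mathrm{poly}(d)$ from which $\mathrm{LO}$ is computable in deterministic polynomial time, with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm that reads the description and runs in time $\mathrm{poly}(d,T)$ guarantees*
$$\mathbb E[\mathrm{Reg}(T)]\le d^{1/2-\gamma}\cdot c\log|\mathcal X|\cdot\mathrm{polylog}(T)$$
*on all stochastic instances over this family.*

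Both proofs, given in Appendix C, hide long and informative actions behind a fine grid of the unit ball. In the first, their directions are random. In the second, they encode satisfying assignments of a formula. List decoding keeps linear optimization easy, but a learner with small regret must play one of these actions and so reveal an assignment.

## 7 Conclusion

Up to a factor $\log T$, a linear optimization oracle gives instance-optimality at a price of $1+\log|\mathcal X|/\log m$. Robustness to corruption and to adversaries can be added at only a constant-factor cost in our bound.

Several questions remain. The polynomial in our running time is large, and we have not tried to reduce it. The NP-hardness exponent is $1/2$, while the oracle exponent is $1$. The hard action sets are also artificial, and the price may be smaller for matchings or spanning trees.

## A Auxiliary Lemmas for Design

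### A.1 Quadratic search by linear queries

Fix $n,\hat\theta,\epsilon$. Write $a_x=x/\sqrt{g(x)}$ and $g_{\max}=\max_xg(x)$. Let $\{v_x\}$ be either $\{z_x\}$ or $\{a_x\}$, and set $\Phi(w)=\max_x|\langle v_x,w\rangle|$.

**Lemma 9.** *Given $w$, one can find $x$ with $|\langle v_x,w\rangle|\ge\Phi(w)/4$ using $O(\log(2g_{\max}/\epsilon))$ oracle calls.*

*Proof.* Write $\langle v_x,w\rangle=f(x)/g(x)^p$, where $f$ is affine and $p\in\{1/2,1\}$. Compute $g_{\max}$ and $f_{\max}=\max_x|f(x)|$. We may assume $f_{\max}>0$. For both signs and every power of two $s\in[f_{\max}/(4g_{\max}),f_{\max}/\epsilon]$, maximize $\pm f-sg$. Return the best action found.

Let $x^\circ$ attain $\Phi(w)$, say with $f(x^\circ)>0$. Then $f(x^\circ)/g(x^\circ)\in[f_{\max}/g_{\max},f_{\max}/\epsilon]$. So some $s$ satisfies $f(x^\circ)/4\le sg(x^\circ)\le f(x^\circ)/2$. The corresponding maximizer $x$ has
$$f(x)\ge sg(x)+\frac{f(x^\circ)}2\ge\frac{f(x^\circ)}4\Big(\frac{g(x)}{g(x^\circ)}+2\Big)\ge\frac{f(x^\circ)}4\Big(\frac{g(x)}{g(x^\circ)}\Big)^p.\qquad∎$$

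Let $\delta'=\delta/(dT)^{K_0}$ for a universal $K_0$ fixed below. For $W\succeq0$ and $r\ge T/\delta$, the procedure $\mathrm{Search}(W,r)$ draws $h=\lceil11r\log(3/\delta')\rceil$ fresh vectors $w_i\sim\mathcal N(0,W)$. It applies Lemma 9 to each and returns the resulting vector $v$ with the largest $\|v\|_W$.

**Lemma 10.** *Let $\omega=\mathbb E\Phi(w_1)$ and $\sigma=\max_x\|v_x\|_W$. For a universal $K_1\ge1$, with probability at least $1-\delta'$,*
$$\max\{\omega^2,\ \sigma^2\log r\}\le K_1\log(Nr)\,\|v\|_W^2.$$

We call a search *good* if this inequality holds.

*Proof.* Put $\Lambda^2=2\log(6Nh/\delta')$, which is $O(\log(Nr))$ since $d\le N$. With probability $1-\delta'/3$, we have $|\langle v_x,w_i\rangle|\le\Lambda\|v_x\|_W$ for all $x$ and $i$. Lemma 9 then gives $\Phi(w_i)\le4\Lambda\|v\|_W$ for all $i$.

The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi(w_i)\le\sigma^2\le\pi\omega^2/2$. By Paley–Zygmund, $\Phi(w_i)\ge\omega/2$ with probability at least $1/11$. Considering only a longest $v_x$ shows that $\Phi(w_i)\ge\sigma\sqrt{\log r}$ with probability at least $1/(2r)$. Each of these two events occurs for some $i$, except with probability $\delta'/3$. ∎

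### A.2 The subroutine and proof of Lemma 3

Set $\alpha=1/(K\beta)$, where the universal constant $K$ is fixed in Appendix B. Let $\rho=1/(72d)$, and let $\lambda^0$ put weight $\rho$ on each $e_i$. Then $H(\lambda^0)=\rho I$, and $\lambda^0$ costs at most $1$ when $g\le72$.

To *test* an allocation $\lambda$, run $\mathrm{Search}(H(\lambda)^{-1},T/\delta)$ on $\{z_x\}$. Examine its output and every $z_x$ with $\lambda_x>0$. If one of them has $\|z_x\|^2_{H(\lambda)^{-1}}>\alpha$, report it as a *violator*. Otherwise accept.

Design fails at once if $B<1/\alpha$. Otherwise it runs the following two routines. It returns any accepted allocation of cost at most $B/2$, and fails if there is none.

**Projection routine.** Maintain a symmetric matrix $U$ and an allocation $\lambda$, both initially zero. Write $P=H(\lambda)$, and let $E=(U-P)_+$ be the positive semidefinite part of $U-P$. Repeat the following at most $2^{16}(dn/\rho)^6$ times.

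1. If $\|E\|_F\le\rho/2$, test $\lambda^0+\lambda$ and stop if it is accepted. Given a violator $z$, put $u=(\rho I+P)^{-1}z$ and $W=uu^\top/\|u\|^2$. Update $U\leftarrow U+\rho W/2$.
2. Otherwise, put $W=E/\|E\|_F$. Obtain $a_x$ from $\mathrm{Search}(W,m)$ on $\{a_x\}$, and set $P'=\frac B4a_xa_x^\top$.
   - (i) If $\langle W,U-P'\rangle\ge\rho/4$, update $U\leftarrow U-\rho W/4$.
   - (ii) If not, update $P\leftarrow(1-s)P+sP'$ with $s=\rho^2/(32d^2n^2)$, and update $\lambda$ accordingly.

Each $P'$ comes from an allocation of cost $B/4$. Hence $\lambda^0+\lambda$ costs at most $1+B/4\le B/2$.

Assume condition (a), with $K'\ge4K_1K$. Let $P^*=H(\lambda^*)/\alpha$, where $\lambda^*$ attains $\mathrm{OPT}(g)$. The matrices $P,P',P^*$ all come from allocations of cost at most $B/4$, so their Frobenius norms are at most $dn$. We show that every update of $U$ moves it toward $P^*$.

In step 1, $\langle z,u\rangle>\alpha$, and therefore
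$$u^\top P^*u\ge\langle z,u\rangle^2/\alpha\ge\langle z,u\rangle=u^\top Pu+\rho\|u\|^2.$$
Also $\langle W,U-P\rangle\le\|E\|_F\le\rho/2$. Thus $\langle W,P^*-U\rangle\ge\rho/2$.

In step 2, Lemma 10 gives
$$\langle W,P^*\rangle\le\frac{\mathrm{OPT}(g)}\alpha\max_y\|a_y\|_W^2\le\frac{K_1\kappa\,\mathrm{OPT}(g)}\alpha\|a_x\|_W^2\le\langle W,P'\rangle.$$
So in case (i), $\langle W,U-P^*\rangle\ge\rho/4$.

Each update of $U$ therefore lowers $\|U-P^*\|_F^2$ by at least $\rho^2/16$. There are at most $16(dn/\rho)^2$ such updates, and $\|U\|_F\le2dn$ throughout.

In case (ii), $\langle W,U-P\rangle=\|E\|_F>\rho/2$, so $\langle W,P'-P\rangle\ge\rho/4$. The quantity $\|E\|_F$ is the distance from $U-P$ to the negative semidefinite cone. Its square after the step is at most
$$\|E-s(P'-P)\|_F^2\le\|E\|_F^2-\frac{s\rho^2}4+4s^2d^2n^2=\|E\|_F^2-\frac{\rho^4}{256d^2n^2}.$$
Since $\|E\|_F\le3dn$, case (ii) occurs at most $2304(dn/\rho)^4$ times in a row. The routine thus accepts before its iteration limit. This proves (a).

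**Greedy routine.** Start from $\lambda^0$. Whenever the test reports a violator $z_x$, add weight $1/(\alpha g(x)^2)$ to both $x$ and $\hat x$. Abort if the cost exceeds $B/2$.

Each addition increases $H(\lambda)$ by at least $z_xz_x^\top/(2\alpha)$, so it multiplies the determinant by at least $3/2$. Before an abort, the total weight is at most $n/2$, which gives $\det H(\lambda)\le(2n)^d$. There are therefore $O(d\log(dT))$ additions. Each costs at most $2/(\alpha g(x))$ for some $x\ne\hat x$. Under (b), with $K'$ large, we have $B\ge1/\alpha$ and no abort occurs. ∎

**Running time.** Each block calls Design $O(\log T)$ times. The total number of searches, including restarts, is at most $(dT)^{K_0}/4$ for a universal $K_0$. All of them are thus good with probability at least $1-\delta/4$. Every returned allocation has $H(\lambda)\succeq\rho I$, so $g_{\max}/\epsilon\le\mathrm{poly}(d,T)$ always holds. This gives the running time in Theorem 1.

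### A.3 Proof of Lemma 2

Take a nonzero $u\perp x^*$ and put $f=\max_{x\ne x^*}\langle x,u\rangle^2/\Delta_x^2>0$. Any $\lambda$ feasible in (1) satisfies $2f\le f\sum_x\lambda_x\Delta_x^2\le2f\sum_x\lambda_x\Delta_x$. Hence $c\ge1$.

**Definition of $M$.** Fix $\nu$ feasible in (1) with $\sum_x\nu_x\Delta_x\le2c$. Write $\bar x=x-x^*$ and $Q=\sum_x\nu_x\bar x\bar x^\top$. For $u\perp x^*$, feasibility gives $|\langle\bar x,u\rangle|\le\Delta_x\|u\|_Q/\sqrt2$.

If $x^*=0$, put $M=0$. Otherwise choose $w$ with $\langle x^*,w\rangle=1$, and put
$$M=2\Big(\frac{\|w\|_Q}{\sqrt2}+\max_{x\ne x^*}\frac{|\langle\bar x,w\rangle|}{\Delta_x}\Big)^2.$$
Apply the preceding inequality to $u-\langle x^*,u\rangle w$ and use the triangle inequality. This gives
$$\bar x\bar x^\top\preceq\Delta_x^2\widetilde Q\quad\text{for all }x,\qquad\text{where }\widetilde Q=Q+Mx^*x^{*\top}.\tag{9}$$
If $\mathcal X$ is flat, take $w$ with $\langle x,w\rangle=1$ on $\mathcal X$, which gives $M=0$. Otherwise, if $\langle x^*,\theta\rangle\ne0$, take $w=\theta/\langle x^*,\theta\rangle$. Since $\|\theta\|_Q^2\le4c$, this gives $M\le12c/\langle x^*,\theta\rangle^2$.

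**Removing small gaps.** Split $Q=Q_<+Q_\ge$ according to whether $\Delta_x<\epsilon$. By (9), with $+$ denoting the pseudoinverse,
$$\operatorname{tr}(\widetilde Q^+Q_<)\le\sum_{\Delta_x<\epsilon}\nu_x\Delta_x^2\le2\epsilon c.$$
So $\|u\|_{Q_<}^2\le\frac12\|u\|_{\widetilde Q}^2$ on a subspace of codimension at most $4\epsilon c$.

Put $\zeta_x=\bar x/(\Delta_x+\epsilon)$. We obtain a subspace $S$ of codimension $j$ and a matrix $Q_0$ with
$$\langle\zeta_x,u\rangle^2\le2\|u\|_{Q_0}^2\qquad(u\in S,\ x\in\mathcal X)\tag{10}$$
in either of two ways:

- Take $Q_0=Q_\ge+Mx^*x^{*\top}$, with $j\le4\epsilon c$.
- Also impose $u\perp x^*$ and take $Q_0=Q_\ge$, with $j\le4\epsilon c+1$.

**Covering the missing directions.** We claim that some distribution $\pi$ on $\mathcal X$ satisfies
$$\zeta_x\zeta_x^\top\preceq V:=4Q_0+2j\sum_y\pi_y\zeta_y\zeta_y^\top\qquad\text{for all }x.$$
For $j=0$ this follows from (10). Otherwise we use a Kiefer–Wolfowitz argument. By perturbation and compactness, we may assume $Q_0\succ0$.

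Let $\pi$ maximize $\log\det V$. First-order optimality gives $\max_x\|\zeta_x\|_{V^{-1}}^2=\sum_y\pi_y\|\zeta_y\|_{V^{-1}}^2$. Choose a $V$-orthonormal basis $u_1,\dots,u_d$ whose last $d-j$ vectors span $S$. Then $\|\zeta_y\|_{V^{-1}}^2=\sum_i\langle\zeta_y,u_i\rangle^2$. Each of the first $j$ terms has $\pi$-average at most $1/(2j)$. The other terms sum to $\sup_{u\in S,\,\|u\|_V\le1}\langle\zeta_y,u\rangle^2$, which is at most $1/2$ by (10). This proves the claim.

Finally, $\bar y\bar y^\top\preceq2yy^\top+2x^*x^{*\top}$. A unit weight on $\bar y\bar y^\top$ can thus be supplied by adding at most $4(\Delta_y+\epsilon)$ to the objective. The term $4Q_\ge$ costs at most $64c$. The term involving $M$, if present, costs $4\epsilon M$. The last term of $V$ costs at most $8j/\epsilon$. The two choices of $(Q_0,j)$ give the two bounds. ∎

## B Analysis for Algorithm 1

*Proof of Lemma 4.* In a block where Design fails, (3) holds because $g_k\ge64$ and $\hat\ell_t=0$.

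Otherwise, condition on the past and on the accepted allocation $\lambda$. Suppose the searches so far are good and $g_k\le72$. Write $n=n_k$, $V=nH(p_k)$ and $\|\cdot\|=\|\cdot\|_{V^{-1}}$. Then $V\succeq H(\lambda)+\frac n2\hat x\hat x^\top$.

Let $\omega$ and $\sigma$ be the quantities in Lemma 10 for $\{z_x\}$ and $W=V^{-1}$. Both are monotone in $W$, so acceptance implies
$$\max\big\{\omega,\ \sigma\sqrt{\log(T/\delta)}\big\}\le\sqrt{K_1/K}.\tag{11}$$
The test also checked the support of $\lambda$, and $n\ge1/(64\alpha)$. Every action that can be played therefore satisfies
$$\|x\|\le72\sqrt\alpha+\sqrt{2/n}\le84\sqrt\alpha.$$

Fix the length of $I$. Define $Y(z)=n^{-1}\sum_{t\in I}\langle z,\hat\ell_t-\ell_t\rangle$, with the sum stopped if the run ends. This is a martingale sum with predictable variance at most $\|z\|^2$ and increments at most $168\sqrt\alpha\|z\|$. For large $K$, Freedman's inequality gives
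$$\Pr\big(|Y(z)|>s\|z\|\big)\le2e^{-s^2/4}\qquad\text{for }0\le s\le8\sqrt\beta.$$

Let $\mathcal H$ be the event that $|Y(z_x-z_{x'})|\le8\sqrt\beta\,\|z_x-z_{x'}\|$ for all pairs $x,x'$. It fails with probability at most $2N^2e^{-16\beta}$. The increments of the process $Y(z_x)\mathbf 1_{\mathcal H}$ satisfy the displayed tail bound for *all* $s\ge0$.

Since $z_{\hat x}=0$, Talagrand's comparison (Appendix D) and (11) give
$$\max_x|Y(z_x)|\,\mathbf 1_{\mathcal H}\le3K_2\sqrt{K_1/K}\le\tfrac1{32}$$
for large $K$, except with probability $2(\delta/T)^4$. On $\mathcal H$ this is (3) for $x\in\mathcal X$, and averaging extends it to the convex hull.

A union bound over the at most $T^2$ starting times and lengths costs at most $\delta/4$. Finally, (3) and $g_k\le72$ imply that every $g$ in the next block is at most $64+2+2\cdot72/32\le72$. Induction over blocks completes the proof. ∎

*Proof of Lemma 5.* Write $\hat\Delta_k(x)=\langle x-\hat x_k,\hat\theta_k\rangle$ and $r_k=\epsilon_{k-1}/8+\Gamma_k/n_k$. It suffices to prove $|\hat\Delta_k(x)-\Delta_x|\le\Delta_x/2+r_k$. This holds for $k=0$.

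Assume it holds for $k$, and put $e(x)=\langle x-\hat x_k,\hat\theta_{k+1}-\theta\rangle$. By (3),
$$|e(x)|\le\tfrac3{64}\Delta_x+s,\qquad\text{where }s=\frac{r_k+\epsilon_k}{32}+\frac{2C_k}{n_k}.$$
Up to an additive constant, $\langle x,\hat\theta_{k+1}\rangle$ equals $\Delta_x+e(x)$, whose minimum lies in $[-s,s]$. Hence $|\hat\Delta_{k+1}(x)-\Delta_x|\le\Delta_x/2+2s$. Since $\epsilon_{k-1}\le4\epsilon_k$,
$$2s\le\tfrac3{32}\epsilon_k+\frac{\Gamma_k/8+8C_k}{n_{k+1}}\le r_{k+1}.\qquad∎$$

## C Proofs of the Lower Bounds

### C.1 The common construction

In this appendix $k=d-2$. Fix a binary code of length $k$ with $e^{\Omega(k)}$ words, encodable and decodable from $4\eta k$ errors in polynomial time (Justesen, 1972). Here $\eta\le1/8$ is a positive rational constant. Let $\mathcal W_0\subset\{\pm k^{-1/2}\}^k$ be the code written as unit vectors. Distinct words have inner product at most $1-\eta$.

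Define the grid
$$\mathcal G=\{z\in(\eta/\sqrt k)\mathbb Z^k:\ \|z\|\le1-\eta\}.$$
It has $e^{O(k)}$ points. Rounding $(1-\eta)u/\|u\|$ toward zero shows that
$$\max_{z\in\mathcal G}\langle z,u\rangle\ge(1-2\eta)\|u\|.\tag{12}$$

Let $\mathcal W$ be either $\mathcal W_0$ or a single unit vector. Fix $1\le R\le\sqrt k$. Let $\mathcal S$ be a set of vectors of norm $R$, called *spikes*, that contains an orthogonal basis and its negatives. With $a=1/(8R)$, define
$$\mathcal X=\{(az,0,1):z\in\mathcal G\cup\mathcal W\}\ \cup\ \{(z,1,1):z\in\mathcal G\cup\mathcal S\},\qquad\theta_v=(-av,\tfrac14,0),$$
for $v\in\mathcal W$. Observations take values in $\{\pm1\}$.

This set is flat, and $x^*=(av,0,1)$. The other actions of the first kind have gap at least $\eta a^2$. Actions of the second kind have gap in $[1/8,1/2]$.

**Lemma 11.** $c(\mathcal X,\theta_v)=O(k)$.

*Proof.* Put weight $\nu=512/\eta^2$ on each of the $2k$ signed basis spikes, and let $H$ be the resulting matrix. For $u=(u_1,u_2,u_3)\perp x^*$,
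$$u^\top Hu=2\nu\big(R^2\|u_1\|^2+k(u_2+u_3)^2\big).$$
For $x\ne x^*$ of the first kind, $\langle x,u\rangle^2/\Delta_x^2\le256R^2\|u_1\|^2/\eta^2$. For the second kind, this ratio is at most $128(R^2\|u_1\|^2+(u_2+u_3)^2)$.

So $H$ is positive definite on $x^{*\perp}$, and the constraints of (1) hold there with a factor two to spare. A large enough weight on $x^*$, which costs nothing, makes them hold everywhere. The total cost is at most $k\nu$. ∎

Call an action *short* if it is of the first kind, or of the second kind with $\|z\|\le1$. Charge $a^2$ for a play of the first kind and $1$ for a play of the second. The regret of a suboptimal play is at least $\eta$ times its charge.

Fix a constant $\xi\le1/64$ with $|\mathcal W_0|\ge e^{3\xi k}$, and put $J=32\xi^2k^2R^2$. Let $\tau$ be the first round at which the total charge reaches $J$. Then $\tau\le\lceil J/a^2\rceil\le d^4$. Moreover,
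$$\text{if }x^*\text{ is not played by round }\tau,\text{ then }\mathrm{Reg}(\tau)\ge\eta J=\Omega(k^2R^2).\tag{13}$$

**Lemma 12.** *Consider a learner that plays only short actions, halts by round $\tau$, and depends on $v$ only through its observations. Let $P_v$ be the law of its random seed and transcript. There is a law $Q$ such that $P_v\le e^{2\xi k}Q$ for every unit vector $v$.*

*Proof.* On the ball $\|\vartheta\|\le a$, consider the convex losses
$$f_t(\vartheta)=-\log\big(1+y_t\langle x_t,(\vartheta,\tfrac14,0)\rangle\big).$$
The squared gradient norm is at most four times the charge of $x_t$. The total charge is at most $2J$. Projected online gradient descent from zero, with a fixed tuned step, therefore has regret at most $a\sqrt{8J}=2\xi k$ (Zinkevich, 2003).

Let $\vartheta_t$ be its iterates. Let $Q$ generate $y_t\in\{\pm1\}$ with mean $\langle x_t,(\vartheta_t,\frac14,0)\rangle$. On every transcript,
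$$\log\frac{dP_v}{dQ}=\sum_t\big(f_t(\vartheta_t)-f_t(-av)\big)\le2\xi k.\qquad∎$$

If $v$ is uniform in $\mathcal W_0$, such a learner plays $x^*$ with probability at most
$$e^{2\xi k}d^4/|\mathcal W_0|=o(1).\tag{14}$$
When $R=1$, all actions are short. So (13) and (14) show that regret $\Omega(c\log|\mathcal X|)$ can be necessary even with unlimited computation.

### C.2 Proof of Theorem 7

Set $R^2=k/(24\log m)$. Draw $v$ uniformly from the sphere, and independently draw a uniformly random orthonormal basis $o_1,\dots,o_k$. Take $\mathcal W=\{v\}$ and $\mathcal S=\{\pm Ro_j\}$. Call the actions built from $\mathcal G$ *visible*. The oracle breaks ties by a fixed rule that favors visible actions.

Consider the vectors that the learner queries or attempts to play. There are at most $m+T\le2m$ of them. Such a vector is a *hit* if its first block $u_1$ satisfies
$$\langle v,u_1\rangle>\tfrac12\|u_1\|\qquad\text{or}\qquad R|\langle o_j,u_1\rangle|>\tfrac12\|u_1\|\ \text{ for some }j.$$
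By (12), a query that is not a hit receives a visible answer. Playing an action that is not visible is a hit.

Define a second experiment in which the oracle optimizes only over visible actions. It halts after round $\tau$, or when the learner attempts a play that is not visible. The two experiments agree until the first hit, so it suffices to bound hits in the second.

In that experiment, the transcript is independent of the basis. By the spherical cap bound, a hit on a spike has probability at most
$$4mk\,e^{-k/(8R^2)}=4k/m^2=o(1).$$
Under the law $Q$ of Lemma 12, the transcript is also independent of $v$. A hit on $v$ therefore has probability at most $e^{2\xi k}\cdot2m\,e^{-k/8}=o(1)$.

Thus, for some fixed $v$ and basis, with probability at least $1/2$ there is no hit by round $\tau$. Now (13) gives regret $\Omega(k^3/\log m)$, and Lemma 11 completes the proof. ∎

### C.3 Proof of Theorem 8

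Let $\varphi$ be a 3-CNF formula on $n$ variables, with $n$ large. Let $q$ be the least power of four with $q\ge n^{2/\gamma}$. Set $k=q^2$, and index coordinates by $\mathbb F_q\times\mathbb F_q$.

For an assignment $w\in\{0,1\}^n$, let $p_w(t)=\sum_{i=1}^nw_it^i$. Put $\Lambda=8\lceil\sqrt n\rceil$. Let $\mathcal S$ consist of the vectors
$$\frac1\Lambda\sum_{t\in\mathbb F_q}h_t\,e_{(t,\,p_w(t)+b)},$$
where $w$ satisfies $\varphi$, $b\in\mathbb F_q$, and $h$ is a row of the order-$q$ Sylvester–Hadamard matrix or its negative. Take $\mathcal W=\mathcal W_0$, and set
$$R^2=q/\Lambda^2=\Omega(d^{1/2-\gamma/4}).$$
Each satisfying assignment contributes an orthogonal basis of norm $R$ and its negatives. If $\varphi$ is unsatisfiable, $\mathcal S$ is empty. The set $\mathcal X$ has rational coordinates, is described by $\varphi$, and has $\log|\mathcal X|=O(d)$.

**Linear optimization is easy.** It suffices to maximize $\langle z,u\rangle$ over $\mathcal G\cup\mathcal W_0$ and over $\mathcal G\cup\mathcal S$. By scaling, take $\|u\|=1$.

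Over $\mathcal G$, we maximize a linear function of integers whose squares sum to $O(k)$. Dynamic programming does this in polynomial time.

A codeword $v$ that beats the grid has $\|v-u\|^2<4\eta$, by (12). Its signs then differ from those of $u$ in fewer than $4\eta k$ places, so decoding finds it.

A spike that beats the grid has $\sum_th_tu_{(t,p_w(t)+b)}>\Lambda/2\ge4\sqrt n$. For each of the $2q$ choices of $h$, form the integer weights
$$W_{t,y}=\lfloor q\max\{h_tu_{(t,y)},0\}\rfloor.$$
Their squares sum to at most $q^2$. The graph of $p_w+b$ has weight at least $4q\sqrt n-q\ge3q\sqrt n$. Weighted list decoding (Appendix D) lists all polynomials of degree at most $n$ with this much weight, in polynomial time. We keep those of the form $p_w+b$ with $w$ satisfying $\varphi$, and compare their values.

**Small regret finds an assignment.** Suppose a learner as in the theorem exists. Draw $v$ uniformly from $\mathcal W_0$, and simulate the learner for $T=d^4$ rounds under $\theta_v$. If it plays a spike, recover $w$ by interpolation and accept after checking that $w$ satisfies $\varphi$. This procedure never accepts an unsatisfiable formula.

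Suppose $\varphi$ is satisfiable. By Lemma 11, the expected regret is at most $d^{5/2-\gamma}\mathrm{polylog}(d)=o(J)$. By (13) and Markov's inequality, the learner plays $x^*$ by round $\tau$ with probability $1-o(1)$.

Now apply (14) to the learner halted just before its first spike. It shows that playing $x^*$ by round $\tau$ without an earlier spike has probability $o(1)$. A spike is therefore played with probability $1-o(1)$, and 3-SAT is in RP. ∎

## D Auxiliary Lemmas

We used the following known results.

**Freedman's inequality.** Suppose a martingale sum $Y$ has increments bounded by $b$ and predictable variance at most $v$. Then $\Pr(|Y|\ge s)\le2\exp(-s^2/(2v+2bs/3))$.

**Talagrand's comparison** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $Z\subset\mathbb R^d$ be a finite set containing $0$. Suppose $Y_0=0$ and $\Pr(|Y_z-Y_{z'}|>s\|z-z'\|_W)\le2e^{-s^2/4}$ for all $z,z'\in Z$ and $s\ge0$. Then, for a universal $K_2$ and every $s\ge0$, with probability at least $1-2e^{-s^2}$,
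$$\max_z|Y_z|\le K_2\Big(\mathbb E_{w\sim\mathcal N(0,W)}\max_z|\langle z,w\rangle|+s\max_z\|z\|_W\Big).$$

**Spherical caps.** If $v$ is uniform on the unit sphere of $\mathbb R^k$ and $\|u\|=1$, then $\Pr(\langle v,u\rangle\ge s)\le e^{-ks^2/2}$ for $s\ge0$.

**Weighted list decoding** (Guruswami & Sudan, 1999). Let $W_{t,y}$ be nonnegative integer weights on $\mathbb F_q^2$, and let $A>(n\sum_{t,y}W_{t,y}^2)^{1/2}$. All polynomials $p$ of degree at most $n$ with $\sum_tW_{t,p(t)}\ge A$ can be listed in time polynomial in $q$ and $\sum_{t,y}W_{t,y}$.
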